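# OSCILLATING ERRORS IN THE MULTI PARAMETER PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the errors tolerated by the algorithm $x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n$ in a Hilbert space, where $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n$ stays away from $0$, and $\gamma_n$ stays away from $0$ and $2$. We prove strong convergence under two conditions which allow the errors to cancel. In infinite dimensions these conditions are also necessary, if convergence is required to persist when the operator is replaced by approximations that keep its zeros. Without such approximations more errors are tolerated, and for regular parameters we find the critical size of errors with random signs. For instance, let $\alpha_n=1/(n+2)$, $\beta_n=1$ and $e_n=\pm(n+1)^{-\theta}v$, where $\|v\|=1$. If $\theta>7/12$, almost every choice of signs gives strong convergence for all maximal monotone operators with a zero simultaneously. If $\theta<7/12$ and the space is infinite dimensional, almost no choice does.

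*Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Key words and phrases.* Maximal monotone operator, proximal point algorithm, oscillating errors, Kushner–Clark condition.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to2^H$ is a maximal monotone operator with graph $G(A)$ and zero set $F=A^{-1}(0)\neq\emptyset$. For $\beta>0$ the resolvent $J_\beta=(I+\beta A)^{-1}$ is firmly nonexpansive, and its fixed point set is $F$. We write $P_F$ for the metric projection onto $F$.

Rockafellar's proximal point algorithm [13] converges weakly but, as Güler [6] showed, not always strongly. Kamimura and Takahashi [8] and Xu [16] obtained strong convergence by adding an anchor $u\in H$. Yao and Noor [17] then considered
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n,\qquad \alpha_n+\lambda_n+\gamma_n=1.\tag{1}$$
We always assume that $\alpha_n\in(0,1)$ and
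$$\text{(P)}\qquad \alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\inf\beta_n>0,\quad0<\liminf\gamma_n\le\limsup\gamma_n<2 .$$

Boikanyo and Moroşanu [2, Theorem 12] proved that $x_n\to P_Fu$ if, in addition, $\lambda_n,\gamma_n\in[0,1]$, $\beta_{n+1}/\beta_n\to1$, and either
$$\text{(E1)}\quad\sum\|e_n\|<\infty\qquad\text{or}\qquad\text{(E2)}\quad\|e_n\|/\alpha_n\to0 .$$
Wang and Cui [14] removed the condition on $\beta_{n+1}/\beta_n$, and Cui and Ceng [4] allowed over-relaxation. See [5] for a quantitative version and [11] for more general coefficients. To our knowledge, the error conditions in this literature involve only the norms $\|e_n\|$. This raises the question of which individual sequences $(e_n)$ the algorithm tolerates.

Fix the parameters. We call $(e_n)$ *admissible* if (1) converges strongly to $P_Fu$ for all $A$, $u$ and $x_0$. We also consider
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_n(I+\beta_nA_n)^{-1}x_n+e_n,\tag{2}$$
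where the $A_n$ are maximal monotone and
$$F\subset A_n^{-1}(0),\qquad(I+A_n)^{-1}x\to(I+A)^{-1}x\quad\text{for all }x\in H.\tag{3}$$
We call $(e_n)$ *stably admissible* if (2) converges strongly to $P_Fu$ for all such $A$, $(A_n)$, $u$ and $x_0$. Stably admissible sequences are admissible, since one may take $A_n=A$.

Put $n_0=0$, and let $n_{j+1}$ be the least integer with $\sum_{n_j\le n<n_{j+1}}\alpha_n\ge1$. The *block* $B_j=\{n_j,\dots,n_{j+1}-1\}$ has $N_j$ elements, and $1\le\sum_{B_j}\alpha_n<2$. The letter $B$ always denotes an interval of integers. Our conditions are the following.

**(E3)** $\ \max_{B\subset B_j}\big\|\sum_{n\in B}e_n\big\|\to0$ as $j\to\infty$.

**(E4)** For every $\varepsilon>0$ there are a finite dimensional subspace $V$ and a decomposition $e_n=a_n+b_n+w_{n+1}-w_n$ such that
$$a_n\in V,\qquad\sup_j\sum_{B_j}\|a_n\|<\infty,\qquad\limsup_{j\to\infty}\sum_{B_j}\big(\|b_n\|+\|w_n\|^2\big)\le\varepsilon .$$

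Condition (E3) is that of Kushner and Clark [9]. Wang, Chong and Kulkarni [15] showed that it is equivalent to a decomposition condition, and that it characterizes the admissible noise for a class of stochastic approximation algorithms.

This paper has two aims. Theorem 5 shows that (E3) and (E4) imply stable admissibility, and characterize it when $\dim H=\infty$. Each of (E1) and (E2) implies both conditions, so this contains the theorems of [2] and [14] quoted above.

Theorem 7 shows that algorithm (1) tolerates more. Under a regularity condition on $(\alpha_n)$ and $(\beta_n)$, martingale errors of size $N_j^{-\theta}$ with summable coordinate bounds are almost surely admissible if $\theta>7/12$. This exponent cannot be lowered when $\dim H=\infty$. For one operator fixed in advance, square summable martingale errors can be handled by the theorem of Robbins and Siegmund [12]. The exceptional set then depends on the operator, so that argument does not produce admissible sequences.

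## 2. Preliminaries

The letters $C,c$ denote positive constants independent of $n$ and $j$, and estimates are meant for large $n$ and $j$. Put $\rho_n=\gamma_n/(1-\alpha_n)$, and fix $\gamma\in(0,1]$ such that $\gamma_n,\rho_n\in[\gamma,2-\gamma]$ for large $n$. We begin with a variant of Xu's lemma [16].

**Lemma 1.** *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+c_n$. Put $M_j=\max_{B\subset B_j}\sum_Bc_n$, the empty interval being allowed. Then*
$$s_{n_{j+1}}\le\tfrac12s_{n_j}+M_j,\qquad s_m\le s_{n_j}+M_j\quad(m\in B_j).$$
*In particular, $s_n\to0$ if $M_j\to0$.*

*Proof.* For $n_j<m\le n_{j+1}$,
$$s_m\le s_{n_j}\prod_{n_j\le n<m}(1-\alpha_n)+\sum_{n_j\le k<m}c_k\prod_{k<n<m}(1-\alpha_n).$$
The weights of the $c_k$ increase to $1$, so the sum is at most $M_j$ by Abel summation. For $m=n_{j+1}$ the first product is at most $\exp(-1)<1/2$. ∎

Let $(x_n)$ be generated by (2), subject to (3). After a translation, which does not change the errors, we may assume $P_Fu=0$. Put $y_n=(I+\beta_nA_n)^{-1}x_n$ and $r_n=x_n-y_n$. Then $r_n/\beta_n\in A_ny_n$, and
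$$x_{n+1}=x_n-\gamma_nr_n+\alpha_n(u-x_n)+e_n,\qquad\langle r_n,x_n-f\rangle\ge\|r_n\|^2\quad(f\in F).\tag{4}$$
Define $R_j\ge1$ and $W_j$ by
$$R_j^2=1+\max_{n_j\le n\le n_{j+1}}\|x_n\|^2+\sum_{B_j}\langle r_n,x_n\rangle,\qquad W_j=\max_{B\subset B_j}\Big|\sum_B\langle e_n,x_{n+1}\rangle\Big|.$$
If the sums $\sum_{B_j}\|e_n\|^2$ are bounded, then (4) gives
$$\sum_{B_j}\|x_{n+1}-x_n\|^2\le CR_j^2.\tag{5}$$

**Lemma 2.** *Assume that $P_Fu=0$ and $W_j=O(R_j)$.*

(a) *The sequence $(R_j)$ is bounded.*

(b) *If $\eta>0$ and $\langle v,f\rangle\le0$ for all $f\in F$, then the number of $n\in B_j$ with $\langle v,x_n\rangle>\eta$ is bounded in $j$.*

(c) *If $W_j\to0$, then $x_n\to0$.*

*Proof.* (a) We have $x_{n+1}=(1-\alpha_n)(x_n-\rho_nr_n)+\alpha_nu+e_n$. By (4),
$$\|x_n-\rho_nr_n\|^2\le\|x_n\|^2-\rho_n(2-\rho_n)\langle r_n,x_n\rangle.$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ therefore yields
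$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2-c\langle r_n,x_n\rangle+2\langle\alpha_nu+e_n,x_{n+1}\rangle.\tag{6}$$
Summing over initial parts of $B_j$ gives $R_j^2\le C(\|x_{n_j}\|^2+R_j)$, so $R_j\le C(1+\|x_{n_j}\|)$. By Lemma 1,
$$\|x_{n_{j+1}}\|^2\le\tfrac12\|x_{n_j}\|^2+C(1+\|x_{n_j}\|).$$
Hence $(x_{n_j})$ and $(R_j)$ are bounded.

(b) Suppose that $r_n\to0$ and $x_n\rightharpoonup x$ along a subsequence. By (3), each $(y,z)\in G(A)$ is a strong limit of points of $G(A_n)$. Comparing these points with $(y_n,r_n/\beta_n)$ gives $\langle x-y,-z\rangle\ge0$. By maximality $x\in F$, so $\langle v,x\rangle\le0$.

Consequently $\|r_n\|$ is bounded away from zero for the large $n$ with $\langle v,x_n\rangle>\eta$. Since $\sum_{B_j}\|r_n\|^2\le R_j^2$, the claim follows.

(c) Part (b) applies to $v=u$. Together with $\alpha_n\to0$, it gives $\sum_{B_j}\alpha_n\langle u,x_{n+1}\rangle^+\to0$. Now apply Lemma 1 to (6). ∎

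The next lemma will produce our counterexamples.

**Lemma 3.** *Let $(p_n,q_n)_{n\in S}$ be a nonempty family in $H\times H$ with $\langle p_n,q_m\rangle+\langle p_m,q_n\rangle\le0$ for all $n,m\in S$. Then there is a maximal monotone operator $A$ with $0\in A0$ and*
$$\langle y,q_n\rangle+\langle z,p_n\rangle\le0\qquad\text{for all }(y,z)\in G(A),\ n\in S.$$

*Proof.* Let $(f_n)$ be the standard basis of $\ell^2(S)$, and let $c_n=\sqrt{-\langle p_n,q_n\rangle}$. In $H\oplus\ell^2(S)$ put $\tilde p_n=p_n+c_nf_n$ and $\tilde q_n=q_n+c_nf_n$. Then $\langle\tilde p_n,\tilde q_n\rangle=0$, and the set $\{(t\tilde p_n,t\tilde q_n):t\ge0,\ n\in S\}$ is monotone. Let $\tilde A$ be a maximal monotone extension of it. Letting $t\to\infty$ in the monotonicity inequality gives
$$\langle\tilde y,\tilde q_n\rangle+\langle\tilde z,\tilde p_n\rangle\le0\qquad\text{for all }(\tilde y,\tilde z)\in G(\tilde A).$$

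The map $J=P_H(I+\tilde A)^{-1}|_H$ is firmly nonexpansive on $H$, and $J0=0$. By Minty's theorem [10], $A=J^{-1}-I$ is maximal monotone. If $(y,z)\in G(A)$, then $(y+w,z-w)\in G(\tilde A)$ for some $w\in\ell^2(S)$. For this pair, the terms containing $w$ cancel in the last inequality. ∎

**Lemma 4.** *Let $(\zeta_n)$ and $(\xi_n)$ be martingale difference sequences for the same filtration, real and Hilbert space valued respectively, and bounded by $1$. For $2\le p<\infty$ and deterministic coefficients,*
$$\Big\|\sum a_n\xi_n\Big\|_{L^p}\le C_p\Big(\sum a_n^2\Big)^{1/2},\qquad\Big\|\sum_{n\ne m}a_{nm}\zeta_n\xi_m\Big\|_{L^p}\le C_p\Big(\sum a_{nm}^2\Big)^{1/2}.$$

*Proof.* Burkholder's inequality [3] and Minkowski's inequality give $\|\sum d_n\|_{L^p}\le C_p(\sum\|d_n\|_{L^p}^2)^{1/2}$ for martingale differences $d_n$ in a Hilbert space. This proves the first bound. For the second, apply the same inequality twice to each of the sums over $m<n$ and $n<m$. ∎

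## 3. Main results

**Theorem 5.** *Assume* (P). *If $(e_n)$ satisfies* (E3) *and* (E4), *then it is stably admissible. In particular, the sequence generated by* (1) *converges strongly to $P_Fu$. Conversely, if $\dim H=\infty$, every stably admissible sequence satisfies* (E3) *and* (E4).

*Proof.* For a sequence $\psi$ in $H$ put
$$[\psi]_B=\max_B\|\psi_n\|+\Big(\sum_{n-1,n\in B}\|\psi_n-\psi_{n-1}\|^2\Big)^{1/2}.$$

*Sufficiency.* Assume $P_Fu=0$. Take the decomposition (E4) for some $\varepsilon\le1$, and sum the terms $w_{n+1}-w_n$ by parts. For large $j$ and all $B\subset B_j$ we get
$$\Big|\sum_B\langle e_n,\psi_n\rangle\Big|\le C_\varepsilon\max_B\|P_V\psi_n\|+C\sqrt\varepsilon\,[\psi]_B,\tag{7}$$
where $C$ is an absolute constant. By (E4) the sums $\sum_{B_j}\|e_n\|^2$ are bounded. Thus (5) and (7) give $W_j=O(R_j)$, and $(R_j)$ is bounded by Lemma 2.

Let $Y$ be the set of $v\in H$ with the following property: for every $\eta>0$ there is $k$ such that each block splits into at most $k$ intervals on which $\langle x_{n+1},v\rangle$ oscillates by at most $\eta$. Since $(x_n)$ is bounded, $Y$ is a closed subspace. It contains $F^\perp$, by Lemma 2(b) applied to $\pm v$.

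For $f\in F$, (4) gives
$$\langle x_{n+1}-x_n-e_n,f\rangle\ge-2\langle r_n,x_n\rangle-C\alpha_n.$$
The sequence $\langle x_n-\sum_{n_j\le m<n}e_m,f\rangle$ is bounded and its negative increments have bounded sum on $B_j$. It therefore has bounded variation there, uniformly in $j$. By (E3), $f\in Y$. Hence $Y=H$.

Now fix $\varepsilon$, the corresponding $V$, and $\eta>0$. Put $\psi_n=x_{n+1}$. Every $B\subset B_j$ splits into at most $k=k(V,\eta)$ intervals on which $P_V\psi$ oscillates by at most $\eta$. Let $\bar\psi$ agree with $P_V\psi$ at the endpoints of each of these intervals and be affine in between. Then $\|P_V\psi_n-\bar\psi_n\|\le\eta$, and $[\bar\psi]_B\le[\psi]_B\le C$ by the Cauchy–Schwarz inequality.

The variation of $\bar\psi$ is at most $Ck$. By Abel summation and (E3), $\sum_B\langle e_n,\bar\psi_n\rangle\to0$ uniformly in $B\subset B_j$. Applying (7) to $\psi-\bar\psi$, we obtain
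$$\limsup_jW_j\le C_\varepsilon\eta+C\sqrt\varepsilon,$$
with $C$ independent of $\varepsilon$ and $\eta$. Let $\eta\to0$ and then $\varepsilon\to0$. Lemma 2(c) gives $x_n\to0$.

*Necessity.* We take $u=x_0=0$ throughout. For $A_n=A=0$ we have $e_n=x_{n+1}-x_n+\alpha_nx_n$ and $x_n\to0$. This gives (E3).

Next we show that
$$\psi_n\rightharpoonup0\ \text{ and }\ \sup_j[\psi]_{B_j}<\infty\quad\Longrightarrow\quad\sum_{B_j}\langle e_n,\psi_n\rangle\to0.\tag{8}$$
We use projections onto slowly turning lines, a device familiar from counterexamples on alternating projections (compare [7]).

By scaling, assume $[\psi]_{B_j}\le\gamma/4$. Choose an orthonormal sequence $(f_j)$ with $f_j$ orthogonal to $e_n$ and $\psi_n$ for all $n\in B_j$. The unit vectors
$$q_n=\psi_n+\sqrt{1-\|\psi_n\|^2}\,f_j\qquad(n\in B_j)$$
tend weakly to $0$. When $n-1,n\in B_j$ and $j$ is large, put
$$d_n=\|q_n-q_{n-1}\|\le2\|\psi_n-\psi_{n-1}\|\le\gamma/2,\qquad g_n=q_n+\gamma_n^{-1}(q_{n-1}-q_n).$$
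For all other $n$ put $g_n=q_n$. Then $\|g_n\|\ge1/2$ and $g_n\rightharpoonup0$.

Let $A_n$ and $A$ be the normal cone operators of $\mathbb Rg_n$ and $\{0\}$. Every resolvent of $A_n$ is the orthogonal projection $\Pi_n$ onto $\mathbb Rg_n$. Thus (3) holds, and so $x_n\to0$.

Let $n-1,n\in B_j$. Since $\langle q_n,q_{n-1}-q_n\rangle=-d_n^2/2$, both $\langle q_n,g_n\rangle$ and $\|g_n\|^2$ equal $1+O(d_n^2)$. Hence $(1-\gamma_n)q_n+\gamma_n\Pi_nq_n=q_{n-1}+O(d_n^2)$, and
$$\langle x_{n+1},q_n\rangle=\langle x_n,q_{n-1}\rangle+\langle e_n,\psi_n\rangle+O\big((\alpha_n+d_n^2)\|x_n\|\big).$$
Summing over $B_j\setminus\{n_j\}$ proves (8), because $x_n\to0$ and $e_{n_j}\to0$.

Finally, let $V_k=\operatorname{span}\{e_0,\dots,e_k\}$, let $H_0$ be the closure of $\bigcup V_k$, and fix $\varepsilon>0$. We claim that there is $k$ such that, for all $j\ge k$ and all $\psi$ with values in $H_0$,
$$\Big|\sum_{B_j}\langle e_n,\psi_n\rangle\Big|\le k\max_{B_j}\|P_{V_k}\psi_n\|+\varepsilon[\psi]_{B_j}.\tag{9}$$
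Otherwise, for each $k$ there are $j_k\ge k$ and a sequence on $B_{j_k}$ for which the left side equals $1$ and the right side is less than $1$. Pass to a subsequence along which $j_k$ increases strictly, and join these sequences, putting $\psi=0$ on the other blocks. The result is weakly null and contradicts (8).

Apply the Hahn–Banach theorem to (9), whose right side is a sum of three seminorms. It gives
$$\sum_{B_j}\langle e_n,\psi_n\rangle=\sum_{B_j}\langle a_n+b_n,\psi_n\rangle-\sum_{n-1,n\in B_j}\langle w_n,\psi_n-\psi_{n-1}\rangle,$$
where $a_n\in V_k$, $b_n,w_n\in H_0$, $\sum\|a_n\|\le k$, $\sum\|b_n\|\le\varepsilon$ and $\sum\|w_n\|^2\le\varepsilon^2$. Setting $w_{n_j}=0$ for all $j$, we get $e_n=a_n+b_n+w_{n+1}-w_n$. On the blocks with $j<k$ take $b_n=e_n$ and $a_n=w_n=0$. Since $\varepsilon$ is arbitrary, (E4) holds. ∎

**Example 6.** Conditions (E3) and (E4) hold if $e_n=w_{n+1}-w_n$ with $\|w_n\|=o(\sqrt{\alpha_n})$. They also hold if $\alpha_n=1/(n+2)$ and $e_n=\alpha_n(u_n-u)$, where the variable anchors $u_n$ lie in a compact set and converge to $u$ only in the Cesàro sense.

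The estimates above compare the iterates only with zeros of $A$. In algorithm (1), monotonicity also compares the iterates with one another. To use this we assume
$$\text{(R)}\qquad\alpha_n=O(n^{-a})\ \text{ for some }a>0,\qquad\sup_j\max_{m,n\in B_j}\beta_m/\beta_n<\infty.$$
For example, (R) holds if $\alpha_n\asymp n^{-a}$ with $0<a\le1$ and $\beta_n\asymp n^b$ with $b\ge0$. In that case $N_j\asymp1/\alpha_n$ for $n\in B_j$.

**Theorem 7.** *Assume* (P) *and* (R). *Let $e_n=\sigma_n\xi_n$, where the positive numbers $\sigma_n$ satisfy $\sigma_n\asymp N_j^{-\theta}$ for $n\in B_j$.*

(i) *Let $\theta>7/12$ and $\xi_n=\sum_is_i\zeta_{n,i}v_i$. Here the $v_i$ are fixed unit vectors, $s_i\ge0$, $\sum s_i\le1$, and the $(\zeta_{n,i})_n$ are real martingale difference sequences for a common filtration, bounded by $1$. Then $(e_n)$ is almost surely admissible. That is, outside one null set,* (1) *converges strongly to $P_Fu$ for all $A$, $u$ and $x_0$.*

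(ii) *Let $\theta<7/12$, $\dim H=\infty$ and $\xi_n=\zeta_nv$, where $\|v\|=1$ and the $\zeta_n$ are independent fair signs. Then almost surely there is a maximal monotone operator $A$ with $0\in A0$ for which every sequence generated by* (1) *is unbounded.*

*Proof.* On the block $B_j$ write $N=N_j$, $\sigma=N^{-\theta}$ and $\delta=\sigma N^{7/12}$. Define
$$h_n=\gamma_n\beta_n/\beta_{n_j}\asymp1,\qquad t_{n_j}=0,\qquad t_{n+1}=t_n+h_n,\qquad T=t_{n_{j+1}}\asymp N.$$

We write $X\prec Y$ if $\|X\|\le Z_jY$, where the random variable $Z_j$ does not depend on $A,u,x_0$ and satisfies $\|Z_j\|_{L^p}\le C_{p,\eta}N^\eta$ for all $p<\infty$ and $\eta>0$. Such estimates can be multiplied, and $O(\log N)$ of them with uniform constants can be added. By (R), $N_j\ge cj^a$. Markov's inequality and the Borel–Cantelli lemma then show that almost surely, for every $\eta>0$, $Z_j\le N_j^\eta$ for all large $j$.

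By Lemma 4, a linear or off-diagonal bilinear form in the noise with $O(k)$ coefficients of size $O(s)$ is $\prec s\sqrt k$. Below, the forms depend on a bounded number of parameters. Each parameter either takes $N^{O(1)}$ values, or ranges over a set of diameter $N^{O(1)}$ and enters with Lipschitz constant $N^{O(1)}$. The estimates are uniform in these parameters: it suffices to consider a net of $N^{O(1)}$ points, which costs a factor $N^{O(1)/p}$ in $L^p$, and $p$ is arbitrary.

**Proof of (i).** Here $\delta\le1$. Fix $A,u,x_0$ with $P_Fu=0$. We shall prove that $W_j\prec\delta R$, where $R=CR_j$ and the constant $C$ may depend on $u$.

*Step 1: interpolation.* Let $x:\mathbb R\to H$ be continuous and piecewise affine with nodes $-1,t_{n_j},\dots,t_{n_{j+1}},T+1$, such that $x(t_n)=x_n$ and $x=0$ outside $(-1,T+1)$. Let $e(t)=e_n/h_n$ on $[t_n,t_{n+1})$ and $e=0$ outside $[0,T)$. Put
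$$z=e-x',\qquad g(t,s)=\langle x(t),z(s)\rangle+\langle x(s),z(t)\rangle.$$
We claim that, for a suitable $R=CR_j$, there is a function $\mu\ge0$ such that
$$\|x(t)\|\le R,\quad\int\|x'\|^2\le R^2,\quad\int\mu\le R^2,\quad g(t,s)\le\mu(t)+\mu(s)\ \text{ a.e.}\tag{10}$$
The first two bounds follow from the definition of $R_j$ and from (5).

On $(t_n,t_{n+1})$ we have $z(t)=z_n+O(\alpha_nR_j)$, where $z_n=\beta_{n_j}r_n/\beta_n\in\beta_{n_j}Ay_n$. Monotonicity gives
$$\langle y_n,z_m\rangle+\langle y_m,z_n\rangle\le\langle y_n,z_n\rangle+\langle y_m,z_m\rangle.$$
Moreover, $\langle y_n,z_n\rangle+\|z_n\|^2\le C\langle r_n,x_n\rangle$ and $\|x(t)-y_n\|\le\|r_n\|+\|x_{n+1}-x_n\|$. Since $2\langle x(t)-y_n,z_m\rangle\le\|x(t)-y_n\|^2+\|z_m\|^2$, we may take
$$\mu=C\big(\langle r_n,x_n\rangle+\|x_{n+1}-x_n\|^2+\alpha_nR_j^2\big)\quad\text{on }(t_n,t_{n+1}).$$
As $|g|\le CR_j^2$ everywhere, we may take $\mu=CR_j^2$ on $(-1,0)\cup(T,T+1)$. Outside $[-1,T+1]$ both $x$ and $z$ vanish, and we take $\mu=0$. This proves (10).

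*Step 2: a bound for $|g|$.* Let $1\le\ell\le CN$ and $\Lambda(t)=(2-|t|/\ell)^+$. Since $\Lambda'$ is odd, $\int\langle x,\Lambda*x'\rangle=0$. Hence
$$\iint\Lambda(t-s)g(t,s)\,dt\,ds=2\int\langle x,\Lambda*e\rangle.$$
Now $\Lambda*e\prec\sigma\sqrt\ell$, and $|g|\le2\mu(t)+2\mu(s)-g$ by (10). Therefore
$$\iint_{|t-s|\le\ell}|g|\prec(\ell+\sigma N\sqrt\ell)R^2,\qquad\iint|g|\prec NR^2.\tag{11}$$
The second bound is the case $\ell=T+2$ of the first, since $\sigma\le N^{-1/2}$.

*Step 3: separation of scales.* Fix $i$ and an index $n^*\in(n_j,n_{j+1}]$, and write $\zeta_n=\zeta_{n,i}$. Let $f=\sigma_n\zeta_n/h_n$ on $[t_n,t_{n+1})$ for $n_j\le n<n^*$, and $f=0$ elsewhere. We shall show that
$$\int f(t)x(t)\,dt\prec\delta R.\tag{12}$$

The Fourier transform satisfies $\sup_\nu|\hat f(\nu)|\prec\sigma\sqrt N$. For $|\nu|\le N$ this is the estimate for linear forms. For $|\nu|>N$ it follows from $|\hat f(\nu)|\le C\sigma N/|\nu|$.

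Let $K_L=L^{-1}1_{[-L/2,L/2]}$, so that $\|x-K_L*x\|_{L^2}\le LR$. Let $L_0\in[\sqrt N,2\sqrt N)$ be a power of $2$, and write
$$x=(x-K_1*x)+\sum_{L=1,2,4,\dots,L_0/2}(K_L-K_{2L})*x+K_{L_0}*x.$$
The first term contributes $O(\sigma\sqrt NR)$ to (12). Each of the other $O(\log N)$ terms has the form $K*x$, where $K$ is even and, for some $1\le L\le L_0$,
$$\operatorname{supp}K\subset[-L,L],\qquad|K|\le1/L,\qquad\|K*x\|_{L^2}\le CLR.$$
For $K=K_{L_0}$ the last bound holds because $\|x\|_{L^2}\le C\sqrt NR$.

*Step 4: shifting.* We combine van der Corput's method of shifts with the near invariance of inner products along trajectories, which also underlies Baillon's ergodic theorem [1]. Fix one of the kernels $K$, and put
$$D=L^{5/3},\qquad\varphi=K*f,\qquad\Phi(\tau)=\int\varphi(t-\tau)x(t)\,dt.$$
The contribution of $K$ to (12) is $\Phi(0)$.

Let $\tau_0$ and $\tau_1$ be points of minimum and maximum of $\|\Phi\|$ on $[0,D]$, and let $M=\|\Phi(\tau_1)\|$. Plancherel's theorem gives $\|\Phi\|_{L^2}\le\|\hat f\|_\infty\|K*x\|_{L^2}$. Hence
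$$\|\Phi(\tau_0)\|^2\prec\sigma^2NL^2R^2/D=\sigma^2NL^{1/3}R^2\le C\delta^2R^2.\tag{13}$$
Since $x'=e-z$, integrating the derivative of $\|\Phi\|^2$ from $\tau_0$ to $\tau_1$ yields
$$M^2\le\|\Phi(\tau_0)\|^2+2M\int_0^D\|E(\tau)\|\,d\tau+\iint|Q|\,|g|,\tag{14}$$
where
$$E(\tau)=\int\varphi(t-\tau)e(t)\,dt,\qquad Q(t,s)=\int_{\tau_0}^{\tau_1}\varphi(t-\tau)\varphi(s-\tau)\,d\tau.$$
We estimate $Q$ uniformly over all $\tau_0,\tau_1\in[0,D]$, so the dependence of these points on $A$ is harmless.

Write $\varphi=\sum\zeta_n\varphi_n$. The functions $\varphi_n$ are deterministic, $|\varphi_n|\le C\sigma/L$, and $\varphi_n(t)=0$ for $|t-t_n|>CL$. Thus $\varphi\prec\sigma/\sqrt L$, and so $Q\prec\sigma^2D/L$.

As a quadratic form in $(\zeta_n)$, $Q(t,s)$ has $O(DL)$ nonzero coefficients, each of size $O(\sigma^2/L)$. Its diagonal vanishes when $|t-s|>2CL$, and then $Q\prec\sigma^2\sqrt{D/L}$. By (11) and $L\le2\sqrt N$,
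$$\iint|Q|\,|g|\prec\big(\sigma^2NL^{1/3}+\sigma^2L^{5/3}+\sigma^3NL^{7/6}\big)R^2\le C\delta^2R^2.\tag{15}$$

Similarly, $E(\tau)=\sum a_{nm}\zeta_n\xi_m$ has $O(NL)$ nonzero coefficients of size $O(\sigma^2/L)$. Its diagonal part is $O(\sigma^2N/L)$ and vanishes for $\tau>CL$. Hence
$$\int_0^D\|E(\tau)\|\,d\tau\prec\sigma^2D\sqrt{N/L}+\sigma^2N\le C\sigma^2N^{13/12}\le C\delta.\tag{16}$$
Estimates (13)–(16) give $M\prec\delta R$, which proves (12).

*Step 5: conclusion.* The bound (12) is uniform in $n^*$, and its moment constants do not depend on $i$. Summing with the weights $s_i$, we get $\int_0^{t_{n^*}}\langle e,x\rangle\prec\delta R$. This integral equals
$$\sum_{n_j\le n<n^*}\tfrac12\langle e_n,x_n+x_{n+1}\rangle,$$
which by (5) differs from $\sum_{n_j\le n<n^*}\langle e_n,x_{n+1}\rangle$ by $O(\sigma\sqrt NR)$. Thus $W_j\prec\delta R$.

Since $\delta=N^{7/12-\theta}$, outside one null set we have $W_j=o(R_j)$ for all $A,u,x_0$. By Lemma 2(a), $W_j\to0$. Lemma 2(c) completes the proof of (i).

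**Proof of (ii).** Put $L=N^{1/2}$ and $D=N^{5/6}$, and let $B_j'$ be the middle third of $B_j$. In the estimates for $\Psi$ below, $t$ and $t'$ lie in $\bigcup_{n\in B_j'}[t_n,t_{n+1}]$.

*Step 1: a nearly stationary curve.* Fix a smooth even function $\chi\ge0$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Define a real function $\varphi$ and a curve $\Psi$ in $L^2(\mathbb R)$ by
$$\varphi(s)=L^{-1/2}\sum_{n\in B_j}\sqrt{h_n}\,\zeta_n\,\chi\Big(\frac{s-t_n}L\Big),\qquad\Psi(t)(s)=D^{-1/2}\chi\Big(\frac sD\Big)\varphi(t+s).$$
Let $\omega=\chi(\cdot/L)/\|\chi(\cdot/L)\|_{L^2}$. Since $\varphi\prec1$ and $\varphi'\prec1/L$,
$$\Psi(t)\prec1,\quad\Psi'(t)\prec1/L,\quad\langle\Psi(t),\omega\rangle\prec N^{-1/6},\quad\langle\Psi'(t),\omega\rangle\prec N^{-1/6}/L.\tag{17}$$

Integration by parts gives
$$(\partial_t+\partial_{t'})\langle\Psi(t),\Psi(t')\rangle=-D^{-2}\int(\chi^2)'(s/D)\,\varphi(t+s)\varphi(t'+s)\,ds.$$
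The off-diagonal part of this quadratic form has $O(DL)$ coefficients of size $O(D^{-2})$. It is therefore $\prec D^{-3/2}L^{1/2}=1/N$.

As $\zeta_n^2=1$, the diagonal part of $\varphi(t+s)\varphi(t'+s)$ is a Riemann sum, with error $O(1/L)$, for
$$L^{-1}\int\chi\Big(\frac{t+s-r}L\Big)\chi\Big(\frac{t'+s-r}L\Big)\,dr.$$
Here $|s|\le D$, so the integrand is supported in $[0,T]$. The integral does not depend on $s$, and $\int(\chi^2)'=0$. Hence the diagonal contributes $O(1/(DL))$, and
$$(\partial_t+\partial_{t'})\langle\Psi(t),\Psi(t')\rangle\prec1/N.\tag{18}$$

Next consider
$$S_j=\sum_{n\in B_j'}\sigma_n\zeta_n\langle\Psi(t_{n+1}),\omega\rangle.$$
This quadratic form has $O(NL)$ coefficients of size $O(\sigma D^{-1/2})$. Its diagonal coefficients, for $n\in B_j'$, are at least $c\sigma D^{-1/2}$. The diagonal therefore contributes at least $c\sigma N^{7/12}$, while the rest is $\prec\sigma N^{1/3}$. Almost surely,
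$$S_j\ge cN^{7/12-\theta}\quad\text{for large }j.\tag{19}$$

*Step 2: the operator.* Choose a unit vector $v'\perp v$. Choose linear isometries $U_j:L^2(\mathbb R)\to H$ with $U_j\omega=v$, such that the subspaces $U_j(\omega^\perp)$ are mutually orthogonal and orthogonal to $v'$. Fix $0<\eta<7/12-\theta$. For $n\in B_j'$ (and, in the first formula, also for the next index) put
$$\psi_n=N^{-\eta}U_j\Psi(t_n)+\Big(1+\frac{t_n}N\Big)v',\qquad q_n=\frac{\psi_n-\psi_{n+1}}{\gamma_n\beta_n},\qquad p_n=\psi_{n+1}+\beta_nq_n.$$
The following statements hold almost surely for large $j$. First,
$$\|\psi_n\|\le C,\qquad\langle p_n,v'\rangle\ge\tfrac12,\qquad\beta_{n_j}\langle q_n,v'\rangle=-1/N.\tag{20}$$

Consider the components orthogonal to $v'$, omitting the factor $N^{-\eta}U_j$. That of $\beta_{n_j}q_n$ is minus the mean of $\Psi'$ over $[t_n,t_{n+1}]$. That of $p_n$ differs from the mean of $\Psi$ over this interval by a term $\prec1/L$. Since $L^2=N$, estimates (17), (18) and (20) give
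$$\beta_{n_j}\big(\langle p_n,q_m\rangle+\langle p_m,q_n\rangle\big)\le N^{-1-\eta}-N^{-1}\le0\qquad(n,m\in B_j').$$

Now let $n\in B_j'$ and $m\in B_k'$ with $k>j$. Only the directions $v$ and $v'$ contribute to $\langle p_n,q_m\rangle+\langle p_m,q_n\rangle$. By (20), the direction $v'$ contributes at most $-1/(2N_j\beta_{n_j})$. By (17) and (P), the contribution of $v$ tends to $0$ as $k\to\infty$ with $j$ fixed, uniformly in $n$ and $m$.

We can therefore choose $j_1<j_2<\cdots$ inductively so that the pairs $(p_n,q_n)$, $n\in\bigcup_iB'_{j_i}$, satisfy the hypothesis of Lemma 3. Let $A$ be the operator given by that lemma.

*Step 3: unboundedness.* Let $(x_n)$ be generated by (1), and write $x_n=y_n+\beta_nz_n$ with $z_n\in Ay_n$. For $n\in B_{j_i}'$,
$$\langle x_n-\gamma_n\beta_nz_n,\psi_{n+1}\rangle-\langle x_n,\psi_n\rangle=-\gamma_n\beta_n\big(\langle z_n,p_n\rangle+\langle y_n,q_n\rangle\big)\ge0.$$
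Hence
$$\langle e_n,\psi_{n+1}\rangle\le\langle x_{n+1},\psi_{n+1}\rangle-\langle x_n,\psi_n\rangle+\alpha_n\langle x_n-u,\psi_{n+1}\rangle.$$
If $(x_n)$ were bounded, summing over $B_{j_i}'$ would show that $N_{j_i}^{-\eta}S_{j_i}$ is bounded above. This contradicts (19). ∎

**Remark 8.** Theorem 7(i) remains true if a sequence $(e_n')$ satisfying (E1) or (E2) is added to the errors. Indeed, the distance $d_n$ between the two iterations satisfies $d_{n+1}\le(1-\alpha_n)d_n+\|e_n'\|$ for large $n$, and Lemma 1 applies. For $\alpha_n=1/(n+2)$ and $e_n=\pm(n+1)^{-\theta}v$, the theorems of [2] and [14] require $\theta>1$. Theorem 7 lowers this to $\theta>7/12$ for almost all signs, for example when $\beta_n=1$ or $\beta_n=n+1$.

**Remark 9.** Theorem 7(i) does not follow from Theorem 5. Take errors with random signs as in (ii), but with $\theta<3/4$, and fix $0<\eta<3/4-\theta$. Put $\psi_n=N^{1/6-\eta}\langle\Psi(t_{n+1}),\omega\rangle v$ for $n\in B_j'$. By (17) and (19), which hold for every $\theta$, almost surely $[\psi]_{B_j'}\to0$ while $\sum_{B_j'}\langle e_n,\psi_n\rangle\to\infty$. Thus (7), and with it (E4), fails.

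For $7/12<\theta<3/4$ and $\dim H=\infty$, these errors are therefore almost surely admissible but not stably admissible. In particular, the converse in Theorem 5 needs the operators $A_n$. We do not obtain a description of all admissible sequences, and we leave the case $\theta=7/12$ open.
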